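# Learning Optimality Theory without Underlying Forms: An Algorithm for Segmented Data and Its Complexity

Claude

*Autonomous unpublished manuscript*

Tesar & Smolensky (1993; henceforth 'T&S') showed that the constraint ranking of an Optimality-Theoretic grammar (Prince & Smolensky 1993) can be learned from quadratically many informative examples. Their learner is given the underlying form of every word. A child is not, and faces an apparent circle: the ranking must be inferred from underlying forms, and the underlying forms from the ranking.

We show that efficient learning survives the removal of this assumption. Our learner hears surface forms, with their prosodic structure, divided into labelled morphemes. It is never told an underlying form, or what has been deleted, inserted or changed. We require that faithfulness violations add up morpheme by morpheme, and that the other constraints are known and see only the surface. Suppose there are N surface constraints and F faithfulness constraints of the PARSE, FILL and IDENT families. Suppose the language has A allomorphs in all, each of length at most B, and words of at most r morphemes. Then on any sequence of correct positive examples, the learner makes

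O( N(N+F) + F·A·log(2ABr) )

errors. The first term is of the order of the T&S bound. The second is the price of the missing lexicon, and it does not depend on N or on the length of the underlying forms. Each example takes polynomial time plus one computation of an optimal output. For surface constraints of fixed locality, that computation is polynomial too.

Much work addresses the joint learning of lexicon and ranking. Tesar et al. 2003, Merchant 2008 and Tesar 2014 test lexical hypotheses by detecting inconsistency. Jarosz 2006 maximizes likelihood. Apoussidou 2007, Pater et al. 2012 and Nelson 2019 encode the lexicon in constraints, and are closest in spirit to our approach. To our knowledge, none of these methods has a polynomial worst-case bound on both time and errors. Eisner 2000 shows that ranking from incompletely observed forms is NP-hard in general. Outside Optimality Theory, Hua & Jardine 2021 give guarantees for a restricted class of local maps.

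In §1 we state the problem and show that the lexicon affects surface forms only through F tables of integers. In §2 we present the algorithm, Lexical Constraint Demotion ('LCD'), beginning with an example. In §3 we prove the error bound, using three geometric facts established in the Appendix. In §4 we prove three limits on improving it.

The results are these. First, under the assumptions above, the language is efficiently learnable without underlying forms, and the lexical term of the bound is optimal for deterministic learners up to its logarithm. Second, LCD lists allomorphs and does not recover a conventional lexicon; unless P = NP, no efficient deterministic learner can confine itself to conventional lexicons and rankings. Third, the guarantee depends on parallel evaluation. Under a standard cryptographic assumption, it fails for a grammar that applies two rankings in succession, even when both rankings are known.

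## 1. The Learning Problem without Underlying Forms

### 1.1 Overt Forms and Their Analyses

**(1) Words and overt forms.**
A *word* w is a sequence m₁…mₛ of morpheme labels. A *lexicon* gives each morpheme m an underlying form u(m). An *overt form* of w is a sequence y = (a₁, …, aₛ) of strings over a surface alphabet Σ, one for each morpheme. The set Ov(w) of possible overt forms is known to the learner.

Prosodic structure is written into the strings. An epenthetic segment is counted with a neighboring morpheme, and nothing marks it as epenthetic.

**(2) Morpheme-local systems.**

a. For each underlying form u and string a there is a set An(u, a), possibly empty, of *analyses* of a as a realization of u. The candidates for w are the tuples (y, h₁, …, hₛ) with y ∈ Ov(w) and hᵢ ∈ An(u(mᵢ), aᵢ). Every word has a candidate.

b. There are N *surface constraints*. The number of marks each assesses depends only on w and y.

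c. There are F *faithfulness constraints*. Each assesses a number of marks to each analysis, and assesses a candidate the sum of these numbers over h₁, …, hₛ.

In the usual case, an analysis pairs some segments of u one-to-one with segments of a. A PARSE constraint counts the unpaired segments of u in some class. A FILL constraint counts the unpaired segments of a in some class. An IDENT constraint counts the pairs of some kind, such as those disagreeing in voicing. We call these faithfulness constraints *standard*. The Basic CV Syllable Structure Theory used by T&S is of this type, with surface constraints ONS and −COD.

A lexicon and a total ranking determine a *language* L on a given set of words: L(w) is the set of overt forms of the optimal candidates for w. It may have several members. A pair (m, a) is an *allomorph* of L if a realizes m in some member of some L(w).

Definition (2) is a real restriction. It excludes, for instance, coalescence across a morpheme boundary, and unobserved feet that span two morphemes.

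### 1.2 Eliminating the Lexicon

Suppose each overt form y of a word is described by a multiset of *units*, which the learner can read off the word and the form. Let φ(y) be the vector of multiplicities. The main example takes the units to be the pairs (mᵢ, aᵢ). A *table* is a vector c indexed by units. It acts as a constraint by assessing y the value c·φ(y).

**(3) Def.** A language L is *tabular*, with parameters N, F, D, B, r ≥ 1, if there is a set U\* of D units with the following properties.

a. For each word w, the set Ov\*(w) of overt forms using only units of U\* is finite and nonempty. Its members all have the same number of units, at most r.

b. There are integer tables f₁, …, f_F on U\* with |fⱼ(e)| ≤ b(e) ≤ B for every unit e, where the bound b(e) can be read off e.

c. Under some total ranking of the N surface constraints and these F tables, L(w) is the set of optimal members of Ov\*(w), for every w.

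**(4) Prop.** Let L be a language of a morpheme-local system, with A < ∞ allomorphs and words of at most r morphemes. If faithfulness is standard, L is tabular with the allomorphs as units, D = A, and b(m, a) = |a|. For other faithfulness constraints, the same holds with b(m, a) any known bound on the marks each assesses to the best analysis of (m, a).

*Proof.* Write the faithfulness marks of an analysis as a vector, in the order of the target ranking. For each allomorph (m, a), the set An(u(m), a) is nonempty. Let (f₁(m,a), …, f_F(m,a)) be the lexicographically least of its vectors.

Fix y ∈ Ov\*(w). The candidates with overt form y tie on all surface constraints, so the best has the least faithfulness vector. The hᵢ are chosen independently, and lexicographic order is preserved by addition. Hence the least sum is the sum of the least vectors. The best candidate with overt form y therefore receives fⱼ·φ(y) marks from the jth faithfulness constraint. Since L(w) is a nonempty subset of Ov\*(w), (3.a) and (3.c) follow.

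A FILL or IDENT table has entries between 0 and |a|. A PARSE table has entries n(m) − p, where n(m) is the number of segments of u(m) in the relevant class and 0 ≤ p ≤ |a|. Subtract n(m) from every entry for m. This shifts the values of all forms of a word equally, so (3.c) is preserved, and (3.b) now holds. ∎

Thus the underlying forms and all their alignments with the surface act only through F tables. The tables need not be realizable by ranking a separate constraint against each allomorph, because a faithfulness constraint pools marks from different morphemes. They must be learned numerically, while their place in the ranking is still unknown.

### 1.3 The Learner's Task

The learner knows Ov, the surface constraints, F and b. It need not know the faithfulness constraints themselves, or D, or r. It receives *data* (w, y) with y ∈ L(w), in any order, and maintains a grammar.

**(5) Def.** A datum (w, y) is an *error* if the current grammar does not generate y for w, or generates for w some form outside L(w).

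The second clause prevents the learner from succeeding by accepting everything. As in error-driven Constraint Demotion (Tesar & Smolensky 2000), the learner may call a *generation* procedure, which returns one optimal form of a word under the current grammar.

## 2. The Lexical Constraint Demotion (LCD) Algorithm

LCD keeps a list of the units it has heard and a hierarchy with two kinds of level. *Surface levels* hold surface constraints, which start at the top and move down. *Lexical levels* are fixed in place, and each holds a convex set of tables that are still thought possible.

Choice among listed allomorphs by ranked constraints is familiar from Kager 1996 and Mascaró 2007. Learning by cutting a convex set is due to Maass & Turán 1994, and Magri 2013 shows how linear learners transfer to Optimality Theory. Alternating cuts with reductions in dimension is a device from optimization (Grötschel, Lovász & Schrijver 1988; Jiang 2021). What we add is (4), and a way of running demotion and cutting together so that neither misleads the other.

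### 2.1 An Example: Learning Final Devoicing

Let \*VOICE penalize voiced obstruents and \*FINAL penalize word-final ones. The target ranking is \*FINAL ≫ IDENT ≫ \*VOICE. The lexicon has a stem /rad/ and a suffix /e/, and the language has the forms *rat* and *rad-e*. We may take b = 1.

With N = 2 and F = 1, LCD uses seven levels, of which the third and sixth are lexical. Both surface constraints begin on level 1.

**(6) A run of LCD**

| Datum | Learner's output | Decided by | Action |
|---|---|---|---|
| rat | none | | list *rat* |
| rad-e | none | | list *rad* and *e* |
| rad-e | rat-e | \*VOICE, level 1 | demote to level 2 |
| rad-e | rat-e | \*VOICE, level 2 | demote to level 4 |
| rad-e | rat-e | level 3 | cut |

Before the last step, the tables possible on level 3 form the cube [−2, 2]³, with coordinates for *rat*, *rad* and *e*. Its center is indifferent between the two forms, and we suppose that the tie is broken wrongly. The learner reasons that a faithfulness constraint on this level cannot prefer *rat* to *rad*. It keeps the tables with c(rat) − c(rad) ≥ −1/300.

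The largest ellipsoid in the remaining set is centered near (2/3, −2/3, 0). This table prefers *rad*, as IDENT does given /rad/. It is dominated by \*FINAL, so both words now come out correctly.

### 2.2 General Statement of the LCD Algorithm

Let K be a convex body in a linear space S. For an ellipsoid E of full dimension in S, write |E| for the product of its semi-axes. Let μ(K) be the largest |E| with E ⊆ K. A *center* of K is the center of any E ⊆ K with |E| ≥ 0.99 μ(K). If S = {0}, then μ(K) = 1 and the center is 0.

**(7) The learner's grammar.**
Put q = ⌈N/F⌉ + 1 and T = 2N + Fq. The levels are 1, …, T from the top. A level is lexical if its number is divisible by q, and is a surface level otherwise. The learner stores

a. the set U of listed units;

b. a surface level for each surface constraint;

c. for each lexical level ℓ, a subspace S_ℓ of ℝ^U, a polytope K_ℓ ⊆ S_ℓ, and a center z_ℓ of K_ℓ.

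The candidates for w are the overt forms whose units are all listed. The ranking runs through the levels in order. A surface level contributes its constraints, in any fixed order. A lexical level contributes the table z_ℓ, followed by the vectors of a basis of S_ℓ.

This is a totally ranked Optimality-Theoretic grammar. Its tables are rational. By (3.a), each can be scaled and shifted to have nonnegative integer entries without changing any comparison.

**(8) LCD.**

*Given:* a sequence of data from a tabular language L.

*To Find:* a grammar of the form (7) that generates L.

Start with U empty, every S_ℓ and K_ℓ equal to {0}, and every surface constraint on level 1. Process each datum (w, y) as follows.

**I. Listing.** If y contains unlisted units, then for each such unit e: add e to U, and on every lexical level replace S_ℓ by S_ℓ × ℝ and K_ℓ by K_ℓ × [−b(e)−1, b(e)+1]. Go to the next datum.

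**II. Generation.** Otherwise, find an optimal form y′ of w. If y and y′ tie on every constraint of the current grammar, go to the next datum. If not, let C be the highest constraint that distinguishes them, and let ℓ be its level. Thus C prefers y′. Put x = φ(y′) − φ(y).

**III. Revision.**

a. *Demote.* If ℓ is a surface level, move C to the next surface level.

b. *Cut.* If ℓ is lexical and some p ∈ K_ℓ has p·x ≥ 1, intersect K_ℓ with {c : c·x ≥ −δ}, where δ = 1/(100|U|).

c. *Slice.* If ℓ is lexical and there is no such p, intersect both S_ℓ and K_ℓ with {c : c·x = 0}.

Recompute a level's center and basis whenever its polytope changes.

### 2.3 Informal Analysis of the Algorithm

Strict domination makes approximate tables dangerous. If two forms tie on a faithfulness constraint, a lower constraint should decide between them, but even a very good approximation may break the tie.

LCD handles this by letting a comparison pass a lexical level only when every table still possible there is indifferent. Lower levels therefore never draw a false conclusion from an unsettled higher level. A tie is discovered through integrality. Once an integer known to be nonnegative is also known to be less than 1, it is 0, and a slice records this exactly.

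The lexical levels never move, so nothing learned about a table is ever discarded. This is why the costs of the ranking and of the lexicon add rather than multiply.

## 3. Correctness and Convergence

### 3.1 The Target Is Never Lost

Fix the tables and ranking of (3). Go down this ranking, giving each constraint the first level of its own kind below the level given to its predecessor, starting from level 0. Call this its *target level*.

Since q ≥ 2, a surface constraint advances the level by at most 2. A table advances it by at most q. So all target levels are at most T. From N/F < q ≤ N/F + 2 we get T ≤ 3N + 2F, and the number of lexical levels is at most T/q ≤ 3F.

For a lexical level ℓ, let t_ℓ be the table with that target level, or the zero table if there is none. We restrict t_ℓ to the listed units. Put ρ = 1/(200Dr).

**(9) Lemma.** At all times:

a. every surface constraint is on or above its target level;

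b. for every lexical level, t_ℓ ∈ S_ℓ, and K_ℓ contains the Euclidean ball of radius ρ about t_ℓ in S_ℓ.

*Proof.* Both statements hold initially. Listing preserves them, since |t_ℓ(e)| ≤ b(e) and ρ ≤ 1.

Consider a revision on level ℓ. Every constraint of the learner's grammar above level ℓ is indifferent between y and y′. By (a), this includes every surface constraint whose target level is above ℓ. For a lexical level ℓ′ above ℓ, the vector x is orthogonal to a basis of S_ℓ′, so t_ℓ′·x = 0 by (b). Thus every target constraint with target level above ℓ is indifferent. Now y′ ∈ Ov\*(w), and y is optimal in Ov\*(w) under the target ranking. Hence *the constraint with target level ℓ, if there is one, does not prefer y′*.

In a demotion, C prefers y′, so its target level is not ℓ. By (a), its target level is a lower surface level. The demotion is therefore possible and preserves (a).

If ℓ is lexical, we have t_ℓ·x ≥ 0. Also ‖x‖₂ ≤ ‖x‖₁ ≤ 2r. So every c in the ball satisfies

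c·x ≥ −2rρ = −1/(100D) ≥ −δ,

and a cut leaves the ball intact.

In a slice, t_ℓ ∈ K_ℓ gives t_ℓ·x < 1. As t_ℓ·x is a nonnegative integer, it is 0. So t_ℓ lies in the new subspace, and the new polytope contains the ball about it there. ∎

**(10) Cor.** If the current grammar generates some y ∈ L(w), then everything it generates for w is in L(w). Hence the errors are exactly the data that cause a listing or a revision.

*Proof.* Any other generated form ties with y on the surface constraints and on a basis of each S_ℓ. By (9.b), it ties with y on all target tables. So it is optimal under the target ranking too. ∎

### 3.2 Counting the Errors

We drop the subscript ℓ, and write K′ for the result of one operation on K. The following is proved in the Appendix.

**(11) Lemma.** Let d be the dimension of S before the operation.

a. If one unit is listed, μ(K′) ≤ (B+1) μ(K).

b. If K is cut, μ(K′) ≤ exp(−1/25) μ(K).

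c. If K is sliced, the dimension falls by one, and μ(K′) ≤ (2.72 d/ρ) μ(K).

**(12) Thm.** On any sequence of data from a tabular language with parameters N, F, D, B, r, LCD makes at most

**D + N(3N + 2F) + 75 F D ln(600 D² r (B+1))**

errors. If every datum of L recurs indefinitely, the final grammar generates exactly L. Each datum requires at most one call to generation, evaluation of the surface constraints on two forms, and further time polynomial in N, F, D, log B, log r and the size of those forms.

*Proof.* By (10), each error causes a listing, demotion, cut or slice. At most D errors cause listings. At most NT ≤ N(3N+2F) cause demotions.

Fix a lexical level. Put σ = ρ/(3D) = 1/(600D²r), and define

Φ = ln( μ(K) / σᵈ ), where d = dim S.

Initially Φ = 0. By (9.b), μ(K) ≥ ρᵈ, so Φ ≥ 0 always. By (11):

- listing a unit raises Φ by at most ln((B+1)/σ);
- a cut lowers Φ by at least 1/25;
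- a slice changes Φ by at most ln(2.72 dσ/ρ) ≤ ln(2.72/3) < −1/25.

At most D units are listed. So this level undergoes at most 25 D ln((B+1)/σ) cuts and slices. There are at most 3F lexical levels, and the error bound follows.

After the last error the grammar is constant. If every datum occurs again, then by (5) this grammar generates exactly L(w) for each word w.

Each K_ℓ is given by at most D equations and polynomially many inequalities. Their coefficients come from the vectors x, the bounds b(e) and δ, and not from earlier centers, so they have O(log(2DBr)) bits. Gaussian elimination gives a basis of S_ℓ, and the test in step III is a linear program. In the coordinates of that basis, K_ℓ is a bounded, full-dimensional rational polytope. For such a polytope, the center of an inscribed ellipsoid with at least 0.99 of the maximum volume can be computed in polynomial time (Tarasov, Khachiyan & Erlikh 1988; Khachiyan & Todd 1993). Volume ratios do not depend on the coordinates, so this is a center in our sense. ∎

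### 3.3 Versions of the LCD Algorithm

Taking allomorphs as units and combining (4) with (12) gives the result announced at the outset.

**(13) Cor.** Consider a morpheme-local system with standard faithfulness. LCD learns any of its languages with A allomorphs, each of length at most B, and words of at most r morphemes, after O(N(N+F) + FA log(2ABr)) errors.

Call a surface constraint *k-local* if it counts the occurrences in #a₁⋯aₛ# of members of a fixed set of strings of length at most k. ONS and −COD are 2-local when Σ records syllable positions. Ill-formed syllabifications can be excluded by an undominated 2-local constraint. Call a₁⋯aₛ the *pronunciation* of the overt form.

**(14) Cor.** In (13), suppose that Ov(w) contains all sequences of strings, that the surface constraints are k-local, and that |Σ| ≥ 2.

a. For fixed k, generation takes polynomial time, and so does all of LCD.

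b. If there are M morphemes and each word of L has one pronunciation, then A ≤ 2M|Σ|^(2k−2).

*Proof.* For (a), form a graph whose vertices record the number of morphemes realized so far and the last k−1 symbols written. Edges append listed allomorphs, and finally #. Each edge carries the vector of marks it adds. An optimal form is a lexicographically shortest path in this acyclic graph, and dynamic programming finds one.

For (b), let a ≠ a′ be allomorphs of m, of length at least k−1, that agree in their first k−1 and last k−1 symbols. A substring of length at most k that is not inside a can meet a only in one of these two margins, and cannot reach across it. So by (4), replacing an occurrence of a by a′ changes the target's vector of marks by an amount Δ that does not depend on the context.

Since a occurs in an optimal form, Δ is lexicographically nonnegative. Since a′ does, so is −Δ. Thus Δ = 0, and some word has two pronunciations, a contradiction. Hence m has at most |Σ|^(2k−2) allomorphs of length at least k−1. There are fewer shorter strings than that. ∎

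Under (14.b), with the constraints and alphabet fixed, the number of errors is O(M log(2MBr)): a logarithmic number per morpheme.

With nonlocal constraints a morpheme may have exponentially many allomorphs. For feature-changing systems like those of Tesar 2014, a different choice of units avoids this cost.

**(15) Cor.** Suppose forms consist of segments specified for F binary features, candidates only change feature values, and faithfulness consists of one IDENT constraint per feature. The N surface constraints are arbitrary. If the lexicon contains Q feature values in all, and a word at most r, then LCD makes O(N(N+F) + FQ log(2Qr)) errors.

*Proof.* The length of a morpheme is evident on first hearing. Take as units the quadruples (morpheme, position, feature, surface value). IDENT for feature j is the table with entry 1 where the feature is j and the value differs from the underlying one, and 0 elsewhere. So L is tabular with D = 2Q and B = 1. ∎

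This does not require the language to be output-driven in Tesar's sense.

## 4. Consequences and Limits

### 4.1 The Cost of the Lexicon

**(16) Prop.** Let F, M ≥ 1 and B ≥ 2. There is a class of languages covered by (13), with N = 2, A ≤ 2(M+F+1) and r ≤ 1 + B + FB, on which every deterministic learner can be forced to make M⌊F log₂(B+1)⌋ errors. This holds even if the learner knows the ranking and has unlimited time.

*Proof.* Segments are vectors in {+1, −1}^F, and candidates change feature values. AGREE assesses one mark to a form containing both a plus and a minus value. \*PLUS counts plus values. The ranking is

AGREE ≫ IDENT₁ ≫ ⋯ ≫ IDENT_F ≫ \*PLUS.

A word surfaces as all plus if the sum of its underlying segments is lexicographically positive, and as all minus otherwise. So each morpheme has at most two allomorphs.

Let P be a morpheme with one all-plus segment. For each j, let Rⱼ have two segments summing to −2 in coordinate j and to 0 elsewhere. Each of M further morphemes has B segments. Such a morpheme m has nⱼ plus values of feature j, where n ∈ {0, …, B}^F is arbitrary.

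For v ∈ {0, …, B}^F, form the word consisting of m, then B copies of P, and vⱼ copies of each Rⱼ. Its segments sum to 2(n − v). So it surfaces as all plus exactly when n follows v lexicographically.

The adversary starts with a lexicographic interval of 2^⌊F log₂(B+1)⌋ values of n. It repeatedly takes v to be the last member of the lower half. Both outcomes are still possible, and at least one is an error in the sense of (5). The adversary presents that outcome and keeps the corresponding half. It treats the M morphemes in turn. ∎

For M ≥ F this is Ω(FA log B), which matches the lexical term of (13) up to the argument of the logarithm.

### 4.2 The Hypothesis Space

T&S (§4.1) suggest that learning may be easier when the hypothesis space is larger than the target space. LCD uses tables that need not come from any underlying forms, much as the gradient representations of Smolensky & Goldrick 2016 go beyond discrete ones. Some such enlargement is necessary. The argument follows the pattern of Pitt & Valiant 1988.

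**(17) Prop.** Take one binary feature, the constraints AGREE and IDENT, and morphemes of one segment. It is NP-complete to decide whether given data are consistent with some lexicon and ranking. Unless P = NP, no deterministic learner whose hypotheses are such lexicons and rankings has both polynomial time and polynomially many errors.

*Proof.* A lexicon and ranking are easily checked against the data. For hardness, we reduce from two-coloring a set so that no triple in a given list is monochromatic (Lovász 1973). Use one morpheme for each element and two more, P and Z. The data are

P ↦ +,  Z ↦ −,  PPZ ↦ +++,

and, for each triple m, m′, m″,

m m′ m″ P P ↦ +++++,  m m′ m″ Z Z ↦ −−−−−.

Words of one segment surface faithfully under either ranking, so u(P) = + and u(Z) = −. The third datum then forces AGREE ≫ IDENT. Under this ranking, a word of odd length takes its majority value throughout. The two data for a triple therefore say that it contains an underlying plus and an underlying minus. So the consistent lexicons are exactly the proper colorings.

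Given a learner as described, keep presenting a datum that its hypothesis fails to generate. If a coloring exists, a consistent hypothesis appears within the learner's bounds. If none exists, no consistent hypothesis ever appears. This decides the problem in polynomial time. ∎

LCD learns these same languages efficiently. Here it is easier to learn how every word is pronounced than to find underlying forms that explain the pronunciations.

### 4.3 Derivations

Eisner 2000 found that generation and ranking lie in lower complexity classes for derivational theories than for Optimality Theory. For learning without a given lexicon, the advantage goes the other way. A *two-level* grammar feeds the output of one ranking into a second, as in Stratal Optimality Theory (Kiparsky 2000).

We assume that there is a pseudorandom function family G(κ, ξ) ∈ {0, 1}, secure against polynomial-size circuits, and computable from the key κ and the n-bit argument ξ by NC¹ circuits. This follows, for example, from the nonuniform decisional Diffie–Hellman assumption (Naor & Reingold 2004).

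**(18) Thm.** Under this assumption, there is a fixed two-level grammar, with two 2-local surface constraints and two IDENT constraints, for which no deterministic polynomial-time learner predicts overt forms with a number of errors polynomial in the number of morphemes and the word length. This holds although both rankings are known, every morpheme is one segment, and every word has one overt form.

*Proof.* A segment is a pair (g, s) of elements of the symmetric group on five letters, with identity 1. Candidates may change either component. The two components are protected by IDENT₁ and IDENT₂.

CHAIN marks an initial segment (g, s) with s ≠ g, and each adjacent pair (g, s)(g′, s′) with s′ ≠ sg′. NEUT marks each segment with g ≠ 1, and each nonfinal segment with s ≠ 1. The rankings are:

Level 1: IDENT₁ ≫ CHAIN ≫ IDENT₂ ≫ NEUT

Level 2: NEUT ≫ IDENT₁ ≫ IDENT₂ ≫ CHAIN

On level 1, exactly one candidate satisfies the top two constraints. It keeps each gᵢ and sets sᵢ = g₁⋯gᵢ. On level 2, the candidates satisfying NEUT differ only in the last value of s, and IDENT₂ preserves that value. So a word of r segments surfaces as

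(1, 1) ⋯ (1, 1) (1, g₁⋯g_r).

For each key position i and each pair of group elements α, β, introduce a morpheme [i, α, β]. Its underlying form is (α, 1) if κᵢ = 0 and (β, 1) otherwise.

By Barrington's theorem (1989), G is computed by a polynomially long sequence of instructions, each selecting one of two group elements according to one input bit. The product is 1 when G = 0 and a fixed 5-cycle when G = 1. Once ξ is fixed, each instruction is one of our morphemes; those reading ξ become morphemes [1, α, α]. We obtain a word w_ξ, independent of κ, whose overt form encodes G(κ, ξ) and nothing else.

Suppose a learner makes at most p(n) errors on these languages, for a polynomial p. Given an oracle for a function, query J = 4p(n) + n distinct arguments ξ. Present each w_ξ with the overt form encoding the answer. Accept if the learner stays within its time bound and mispredicts at most p(n) of these forms.

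Every function G(κ, ·) is accepted. For a random function, each prediction is wrong with probability at least 1/2, whatever came before, so the probability of acceptance is at most exp(−J/8). This contradicts pseudorandomness. ∎

The method of proof is standard in learning theory (cf. Kearns & Valiant 1994), and the grammar is a worst case, not a plausible phonology. Its interest lies in the comparison with (14), which makes either of its levels efficiently learnable alone. With one level, all interaction between morphemes passes through the form that the learner hears. With two, the morphemes can interact in a representation that the second level erases.

## Appendix. Proof of the Geometric Lemma

### A.1 Listing

Let E be an ellipsoid in K × I, where the interval I has half-length at most B+1. Write E as a translate of the image of the unit ball under W^(1/2), with W positive definite, so that |E|² = det W. The projections of E to K and to I are the ellipsoids given by the diagonal blocks W₁ and W₂. By Fischer's inequality,

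det W ≤ det W₁ · det W₂ ≤ μ(K)² (B+1)².

This proves (11.a).

### A.2 Cutting

The next inequality is a weak form of the one behind the method of inscribed ellipsoids (Tarasov, Khachiyan & Erlikh 1988). We include a proof.

**(19) Lemma.** Let E and E′ be full-dimensional ellipsoids in a convex body K. If the center of E is not interior to E′, then |E| |E′| ≤ (16/17) μ(K)².

*Proof.* The statement is invariant under affine maps. Make E the unit ball 𝔹, and rotate so that the axes of E′ are the coordinate axes. Divide each coordinate by the square root of the corresponding semi-axis of E′, and translate. We obtain

E = −s + Λ𝔹,  E′ = s + Λ⁻¹𝔹,

with Λ positive and diagonal. Now |E| |E′| = 1, and the hypothesis says that ‖2Λs‖ ≥ 1. We must show that μ(K)² ≥ 17/16.

Suppose some entry of Λ is at least 2. By convexity, K contains ½(Λ + Λ⁻¹)𝔹. All its semi-axes are at least 1, and one is at least 5/4. So μ(K) ≥ 5/4, which suffices.

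Otherwise ‖s‖ ≥ 1/4. Let h(v) be the maximum of c·v over c ∈ K. Since K contains E and E′,

h(v) + s·v ≥ ‖Λv‖ and h(v) − s·v ≥ ‖Λ⁻¹v‖.

Adding shows that h(v) ≥ 0. Multiplying and applying Cauchy–Schwarz gives

h(v)² ≥ ‖v‖² + (s·v)².

The right side is the squared support function of the ellipsoid (Id + ssᵀ)^(1/2) 𝔹, so K contains that ellipsoid. Hence μ(K)² ≥ 1 + ‖s‖² ≥ 17/16. ∎

Now consider a cut. The center z is the first constraint on its level, so it either prefers y′ or is indifferent. Thus z·x ≤ 0. Take p ∈ K with p·x ≥ 1. The map

c ↦ (c + δp)/(1 + δ)

sends K′ into K ∩ {c : c·x ≥ 0}. It sends a largest ellipsoid of K′ to an ellipsoid E′ with |E′| = μ(K′)/(1+δ)ᵈ.

Since x is not orthogonal to S, we have c·x > 0 throughout the interior of E′ in S. So z is not interior to E′. Apply (19), taking for E the ellipsoid centered at z with |E| ≥ 0.99 μ(K). As dδ ≤ 1/100,

μ(K′) ≤ exp(0.01) · (16/17) · μ(K)/0.99 ≤ exp(−1/25) μ(K).

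This proves (11.b).

### A.3 Slicing

The deciding table lies in S and is not orthogonal to x. So the new subspace S′ has dimension d − 1. If d = 1, then μ(K′) = 1 and μ(K) ≥ ρ, and we are done.

Otherwise, let E be a largest ellipsoid of K′, and let ν be a unit vector of S orthogonal to S′. By (9.b), K contains the segment from t − ρν to t + ρν. By convexity it contains

(1 − 1/d) E + (1/d) [t − ρν, t + ρν].

This is a right cylinder. It contains an ellipsoid whose semi-axes are ρ/d together with those of E multiplied by 1 − 1/d. Therefore

μ(K) ≥ (1 − 1/d)^(d−1) (ρ/d) μ(K′) ≥ ρ μ(K′)/(2.72 d).

This proves (11.c).
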